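# A short derivation of the Cha–Schucany kernel estimator near endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cha and Schucany (1998) showed that a generalized jackknife of two truncated kernels keeps the mean square error rate $n^{-4/5}$ near the endpoints of an equally spaced design. They also found an explicit kernel of this type. Both results are proved here for twice continuously differentiable regression functions and kernels of bounded variation, whenever the jackknife is defined. The rate follows from one standard Taylor expansion. The simplification comes from recognizing their explicit kernel as the Epanechnikov kernel, rescaled to the available window, plus a linear function. Symmetry then gives its bias and variance constants without determinants or truncated Epanechnikov moments. It also proves their numerical finding that the kernel improves on the corresponding kernel of Müller (1991). Throughout the boundary, the two have the same leading bias and the jackknife has the smaller leading variance.

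*AMS classification:* Primary 62G07; secondary 62G20

*Keywords:* Boundary kernel; Generalized jackknife; Mean square error; Relative efficiency

## 1. Introduction

Suppose that observations

$$y_i=m(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

are made on a function $m\in C^2[0,1]$, with independent errors of mean zero and variance $\sigma^2>0$. The design is fixed and satisfies $(i-1)/n\le t_i\le i/n$, which covers the usual conventions for equal spacing. The estimator of Priestley and Chao (1972), with kernel $K$ and bandwidth $h\le\frac12$, is

$$\hat m(t;h)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-t_i}{h}\Big)y_i. \tag{1.1}$$

By reflection it is enough to treat $t\le\frac12$. The part of $[-1,1]$ available to the kernel is then $[-1,q]$, where $q=\min\{t/h,1\}$. The point $t$ lies in the boundary when $q<1$.

All limits are taken as $h\to0$ and $nh\to\infty$. Kernels are assumed to have bounded variation. Cha and Schucany (1998) leave such regularity implicit, but some is necessary, since changing $K$ on a null set can change (1.1).

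Their main result is not stated as a formal theorem. It consists of the following three assertions.

1. For fixed $q$, the generalized jackknife of two cut-and-normalized kernels, when defined, has a mean square error expansion of the same form as in the interior. It therefore attains the rate $n^{-4/5}$.
2. For the uniform and Epanechnikov kernels and $q<1$, the jackknife is $3(1+q^2-2z^2)/(1+q)^3$ on $[-1,q]$. This becomes the Epanechnikov kernel as $q\to1$.
3. For $q<1$, this kernel has smaller asymptotic mean square error than the corresponding kernel of Müller (1991).

They obtain the second assertion by simplifying a ratio of determinants. They support the third by numerical evaluation of lengthy integral formulas. The purpose of this note is to replace both calculations by a short symmetry argument, within a complete proof of all three assertions.

Section 2 gives the one asymptotic expansion that is needed, and Section 3 applies it to the jackknife. The explicit kernel is derived in Section 4 and compared with Müller's in Section 5. Section 6 says which steps have been shortened and which are classical.

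## 2. Bias and variance of kernel regression estimators

Call $K$ *admissible* if it vanishes outside $[-1,q]$ and

$$\int K(z)\,dz=1,\qquad\int zK(z)\,dz=0. \tag{2.1}$$

For such a kernel write $k=\int z^2K(z)\,dz$ and $Q=\int K^2(z)\,dz$. The classical argument that follows (cf. Gasser and Müller, 1979) treats interior and boundary points together.

Let $V$ denote total variation. Comparing a function $g$ with $g(t_i)$ on each cell $[(i-1)/n,i/n]$ gives

$$\Big|\frac1n\sum_{i=1}^ng(t_i)-\int_0^1g(u)\,du\Big|\le\frac{V(g)}n.$$

Apply this to $g(u)=h^{-1}K((t-u)/h)\,m(u)$ and to $g(u)=h^{-1}K^2((t-u)/h)$. Both have variation $O(1/h)$, because $\sup|K|\le V(K)$ and $V(fg)\le V(f)\sup|g|+V(g)\sup|f|$. The substitution $u=t-hz$ maps $[-1,q]$ into $[0,1]$, so

$$E\hat m(t;h)=\int_{-1}^qK(z)m(t-hz)\,dz+O\Big(\frac1{nh}\Big),\qquad
\operatorname{var}\hat m(t;h)=\frac{\sigma^2}{nh}\Big\{Q+O\Big(\frac1{nh}\Big)\Big\}. \tag{2.2}$$

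Since $m''$ is uniformly continuous,

$$m(t-hz)=m(t)-hz\,m'(t)+\tfrac12h^2z^2m''(t)+o(h^2)$$

uniformly in $t$ and $z\in[-1,q]$. By (2.1),

$$E\hat m(t;h)-m(t)=\tfrac12h^2k\,m''(t)+o(h^2)+O\Big(\frac1{nh}\Big). \tag{2.3}$$

When (2.3) is squared, every product containing the last term is $o(1/(nh))$. Hence

$$\operatorname{mse}\hat m(t;h)=\frac{\sigma^2Q}{nh}+\frac{h^4}{4}\{k\,m''(t)\}^2+o\Big(\frac1{nh}\Big)+o(h^4). \tag{2.4}$$

The first two terms form the asymptotic mean square error (amse). The remainders are uniform over $t$ and over admissible kernels with a common bound on $V(K)$. For $h$ proportional to $n^{-1/5}$, the last term of (2.3) is $o(h^2)$ and the mse is $O(n^{-4/5})$.

## 3. Jackknife boundary kernels

Boundary kernels satisfying (2.1) go back to Gasser and Müller (1979). Rice (1984) constructed them by applying the generalized jackknife of Gray and Schucany (1972) to two bandwidths. Jones (1993) used generalized jackknifing to unify many boundary corrections in density estimation, and investigated their links with the kernels of Müller (1991). The view of the jackknife as the solution of two moment equations belongs to that line of work. A jackknife boundary kernel for regression also appears in Cha (1993).

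The work closest to Sections 4 and 5 is that of Sidorenko and Riedel (1993). They center the truncated window and expand boundary kernels, including Müller's, in Legendre polynomials; see also Poměnková (2008). We use the same centering, but the main argument needs only even and odd parts.

Let $K_1,K_2$ be kernels on $[-1,1]$ whose integrals over $[-1,q]$ are nonzero. Their cut-and-normalized versions and first moments are

$$K_{jq}(z)=\frac{K_j(z)\mathbf 1_{[-1,q]}(z)}{\int_{-1}^qK_j(u)\,du},\qquad\mu_j=\int zK_{jq}(z)\,dz,\qquad j=1,2.$$

A combination $\alpha K_{1q}+\beta K_{2q}$ is admissible exactly when

$$\alpha+\beta=1,\qquad\alpha\mu_1+\beta\mu_2=0. \tag{3.1}$$

If $\mu_1\ne\mu_2$, there is exactly one such combination, namely

$$K_q^*=\frac{\mu_2K_{1q}-\mu_1K_{2q}}{\mu_2-\mu_1}. \tag{3.2}$$

This is the jackknife kernel of Cha and Schucany, who write it as $(K_{1q}-rK_{2q})/(1-r)$ with $r=\mu_1/\mu_2\ne1$. It is admissible and has bounded variation, so the first assertion follows: *for each fixed $q$ at which (3.2) is defined, the jackknife estimator satisfies (2.2)–(2.4) and attains the rate $n^{-4/5}$.*

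Uniqueness also lets us recognize the jackknife without computing it. *If $\mu_1\ne0$ and some combination of $K_{1q}$ and $K_{2q}$ is admissible, then (3.2) is defined and equals that combination.* Indeed, $\mu_1=\mu_2$ together with (3.1) would force $\mu_1=0$.

## 4. The boundary kernel linked to the Epanechnikov kernel

Map the window $-1\le z\le q$ onto $-1\le x\le1$ by putting

$$z=\lambda(x-s),\qquad K(z)=\frac{L(x)}\lambda,\qquad\text{where}\quad\lambda=\frac{1+q}2,\quad s=\frac{1-q}{1+q}.$$

Integrals in $x$ are over $[-1,1]$. Conditions (2.1) become $\int L=1$ and $\int xL=s$, and under them

$$k=\lambda^2\Big(\int x^2L-s^2\Big),\qquad Q=\frac1\lambda\int L^2. \tag{4.1}$$

The Epanechnikov (1969) kernel $W(x)=\frac34(1-x^2)$ is even, with $\int W=1$, $\int x^2W=\frac15$ and $\int W^2=\frac35$. To move its mean to $s$, add an odd function:

$$L=W+s\varphi,\qquad\varphi\ \text{odd},\qquad\int x\varphi=1. \tag{4.2}$$

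Odd functions integrate to zero. Therefore every kernel of the form (4.2) is admissible, and (4.1) gives

$$k=\lambda^2\Big(\frac15-s^2\Big),\qquad Q=\frac1\lambda\Big(\frac35+s^2\int\varphi^2\Big). \tag{4.3}$$

In particular, the bias constant does not depend on $\varphi$.

Now take $\varphi(x)=\frac32x$ and complete the square:

$$L(x)=\tfrac34(1-x^2+2sx)=\tfrac34\{1+s^2-(x-s)^2\}.$$

As $x-s=z/\lambda$, this is a combination of $1$ and $1-z^2$, that is, of the uniform and Epanechnikov kernels cut to $[-1,q]$. The mean of the cut uniform kernel is the midpoint $(q-1)/2$, which is nonzero for $q<1$. By the last paragraph of Section 3, we have found the jackknife.

Since $\lambda^2(1+s^2)=(1+q^2)/2$, the second assertion follows: *for every $0\le q<1$, the jackknife of the uniform and Epanechnikov kernels exists and equals*

$$K_q^*(z)=\frac{3(1+q^2-2z^2)}{(1+q)^3},\qquad-1\le z\le q. \tag{4.4}$$

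The coefficients are continuous in $q$. At $q=1$ the formula gives $W$, which we take as the definition of $K_1^*$. Putting $\int\varphi^2=\frac32$ in (4.3) gives the constants

$$k^*=\frac{-q^2+3q-1}5,\qquad Q^*=\frac6{5(1+q)}+\frac{3(1-q)^2}{(1+q)^3}. \tag{4.5}$$

The variation of (4.4) is bounded over $0\le q\le1$. For this kernel, therefore, (2.4) and the rate $n^{-4/5}$ hold uniformly in $t$, endpoints included.

Cha and Schucany omit the last term of (2.3) from their bias formula. It is negligible when $nh^3\to\infty$, but it cannot be dropped in general. For example, if $m\equiv1$, $t=0$, $t_i=i/n$ and $N=nh$ is an integer, the bias with (4.4) is exactly $-3/N-1/N^2$. Their mse formula is unaffected.

## 5. Comparison of efficiencies

The boundary version of $W$ proposed by Müller (1991) is

$$K_{\mathrm M}(z)=\frac{6(1+z)(q-z)}{(1+q)^3}\Big\{1+5s^2+\frac{10sz}{1+q}\Big\},\qquad-1\le z\le q.$$

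The first factor is $W(x)/\lambda$ and the second is $1+5sx$. Thus Müller's kernel is also of the form (4.2), with $\varphi=5xW$, and so $k_{\mathrm M}=k^*$.

For any $\varphi$ in (4.2), the Cauchy–Schwarz inequality gives

$$1=\Big(\int x\varphi\Big)^2\le\frac23\int\varphi^2,$$

with equality only if $\varphi=\frac32x$ almost everywhere. For $q<1$, the jackknife therefore has the smallest $Q$ in the whole family (4.2). Müller's choice has $\int(5xW)^2=\frac{15}7$ in place of $\frac32$. Then (4.3) and (2.4) give the third assertion: *at every bandwidth and every boundary point,*

$$\operatorname{amse}_{\mathrm M}-\operatorname{amse}^*=\frac{\sigma^2}{nh}\cdot\frac{9(1-q)^2}{7(1+q)^3}>0. \tag{5.1}$$

Cha and Schucany compare kernels after minimizing the amse over $h$ with $q$ held fixed. When $k\,m''(t)\ne0$, the minimum is $\frac54(\sigma^2Q/n)^{4/5}|k\,m''(t)|^{2/5}$. They accordingly define the asymptotic relative efficiency (ARE) of a competitor with constants $k,Q$ as $Q^*|k^*|^{1/2}/(Q|k|^{1/2})$. For Müller's kernel the bias constants cancel, leaving

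$$\mathrm{ARE}_{\mathrm M}=\frac{\frac35+\frac32s^2}{\frac35+\frac{15}7s^2}=\frac{14+35s^2}{14+50s^2}. \tag{5.2}$$

This increases strictly from $49/64$ at $q=0$ to $1$ at $q=1$. At $q=(3-\sqrt5)/2$ both bias constants vanish, and the ARE is defined by continuity. Inequality (5.1) needs no such convention.

They also tabulate efficiencies for the kernels of Gasser and Müller (1979) and Müller and Wang (1994). These are not needed for the three assertions, but closed forms are given in the Appendix. The sample values in Table 1 agree with theirs to within $0.001$.

**Table 1.** Efficiencies relative to $K_q^*$, from (5.2) and the Appendix

| $q$ | $\mathrm{ARE}_{\mathrm{GM}}$ | $\mathrm{ARE}_{\mathrm M}$ | $\mathrm{ARE}_{\mathrm{MW}}$ |
|---|---|---|---|
| 0.0 | 1.2272 | 0.7656 | 1.2374 |
| 0.2 | 3.1190 | 0.8160 | 3.3166 |
| 0.5 | 0.7691 | 0.9148 | 0.7273 |

## 6. Concluding remarks

The passage from the moment conditions to the rate $n^{-4/5}$ is the standard argument, and no improvement on it is claimed. It is carried out once, with the discretization error controlled, so the two uncorrected estimators need no expansions of their own.

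The saving lies in the remaining steps. Completing a square identifies the jackknife and shows that it exists, with no truncated moment of the Epanechnikov kernel being computed. The single formula (4.3) then supplies its bias, its variance and its advantage over Müller's kernel. Once the jackknife is recognized as $W+\frac32sx$, that advantage could also be read from the Legendre expansions of Sidorenko and Riedel (1993), but parity alone suffices. We know of no earlier statement of this identification, or of (5.1) and (5.2).

## Appendix

(1) For the two remaining competitors we follow Sidorenko and Riedel (1993) and use $P_2=(3x^2-1)/2$ and $P_3=(5x^3-3x)/2$. The functions $1,x,P_2,P_3$ are orthogonal on $[-1,1]$, with squared norms $2,\frac23,\frac25,\frac27$. Hence the admissible polynomials of degree at most three are

$$L=\tfrac12\{1+3sx+(3a-1)P_2-3bP_3\},\qquad a,b\in\mathbb R.$$

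Since $x^2=(1+2P_2)/3$, (4.1) gives

$$k=\frac{\lambda^2}5(1+2a-5s^2),\qquad Q=\frac1\lambda\Big\{\frac12+\frac{3s^2}2+\frac{(3a-1)^2}{10}+\frac{9b^2}{14}\Big\}. \tag{A.1}$$

Such a kernel vanishes at $z=-1$ exactly when $a=s-b$, in which case

$$L=\tfrac34(1+x)\{1-s+(3s-1)x-b(5x^2-2x-1)\}. \tag{A.2}$$

(2) Setting $b=0$ in (A.2) and returning to $z$ gives

$$K_{\mathrm{MW}}(z)=\frac{12(1+z)}{(1+q)^4}\Big\{(1-2q)z+\frac{3q^2-2q+1}2\Big\},$$

the kernel of Müller and Wang (1994). Its constants are (A.1) with $a=s$ and $b=0$.

(3) The Gasser–Müller kernel is the admissible product of $1-z^2$ with a linear function. It is therefore the member of (A.2) that also vanishes at $z=1$, that is, at $x=1+2s$. There the expression in braces equals $6s^2-2b(1+8s+10s^2)$. Its constants are thus (A.1) with

$$b=\frac{3s^2}{1+8s+10s^2},\qquad a=s-b.$$
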